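# Adaptive wavelet estimation of a density derivative in the GARCH-type model with unknown noise: a capacity criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Wei bounded the $L^p$-risk ($1\le p<\infty$) of a wavelet estimator for the derivative of a density on $[0,1]$ in the model $S=\sigma^2Z$, where $Z$ is a product of a known number of uniform variables. We let $-\ln Z$ be an unknown generalized gamma convolution whose Thorin measure lies on a given compact set $\Theta\subset(0,1]$ and has mass between 1 and a given bound. No sample of $Z$ is available. If $\Theta$ has logarithmic capacity zero, an adaptive estimator attains, up to constants, the known-noise minimax rate on Besov balls of sufficiently large radius. This rate improves their bound. If $\Theta$ has positive capacity, the minimax exponent tends to zero as the radius grows.

**Keywords:** Wavelets; GARCH-type model; Unknown noise; Besov spaces; Logarithmic capacity

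## 1 Introduction

We observe independent copies $S_1,\dots,S_n$ of
$$S=\sigma^2Z,$$
where the two factors are independent and $\sigma^2$ has an unknown density $f$ supported in $[0,1]$. The object to be estimated is $f'$, and the risk is $E\|\widehat{f'}-f'\|_p^p$.

In the usual GARCH-type model, $Z=U_1\cdots U_\nu$ with independent standard uniform variables $U_i$ and a known integer $\nu$. Under $L^2$-risk, Chesneau [8] estimated $f$ and Prakasa Rao [15] estimated $f'$. In 2019, Cao and Wei [7, Theorem 3.2] proved the adaptive bound
$$(\ln n)^p\Big(\frac{\ln n}{n}\Big)^{\alpha p},\qquad \alpha=\min\Big\{\frac{s}{2s+2\nu+3},\ \frac{s-1/r+1/p}{2(s-1/r)+2\nu+3}\Big\},\tag{1}$$
for $f'$ in a ball of $B^s_{r,q}$, assuming $s>1/r$ and a known bound on the density of $S$. Later, Wu, Wang and Zeng [18] treated the point-wise risk for $f$. General known multiplicative errors are studied in [2, 4].

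For unknown multiplicative noise, see [5, 12]; the method of [5] uses a second sample drawn from the noise. In additive models, one sample can suffice. Butucea, Matias and Pouet [6] select the index of a stable noise from a grid, and Gassiat, Le Corff and Lehéricy [10] exploit the analytic transform of a light-tailed multivariate signal.

This paper asks how much knowledge of $Z$ the theorem of Cao and Wei needs. We allow products $\prod_iU_i^{1/\theta_i}$, their fractional versions and their limits, with all $\theta_i$ in a compact set $\Theta\subset(0,1]$ and total order in a given interval $[1,\bar\nu]$. The family is infinite-dimensional when $\Theta$ is infinite. We prove that

> the known-noise rate can be attained on all large Besov balls if and only if $\Theta$ has logarithmic capacity zero.

Thus every countable compact set and some Cantor sets cost nothing, while no interval of positive length is free. For sets of capacity zero reaching beyond 1, a third minimax exponent can appear. We determine it when $\max\Theta<s+2-1/r$ and orders above 1 are allowed. In the setting of [7], our upper bound replaces (1) by the exact rate under weaker hypotheses.

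Section 2 defines the classes and the estimators, and Sect. 3 states the theorems. Section 4 prepares the lemmas used for the proofs in Sect. 5.

## 2 Besov ball, noise classes and estimators

Throughout, $n$ is large and $L=\ln n$. We write $A\lesssim B$ if $A\le CB$, and $A\sim B$ if also $B\lesssim A$. We write $A\lessapprox B$ if $A\le C_\varepsilon n^\varepsilon B$ for every $\varepsilon>0$. In the upper bounds, constants are uniform over the classes of densities and noises.

### 2.1 Besov ball

Fix $\bar\nu\ge1$, put $N=\lceil\bar\nu\rceil$, and fix an integer $\bar s\ge2N+1$. Let $\phi,\psi\in C^{\bar s}$ be a Daubechies scaling function and wavelet supported in $[-R,R]$, with $R$ an integer. Then $\psi_{j,k}=2^{j/2}\psi(2^j\cdot-k)$ is supported in $I_{j,k}=2^{-j}[k-R,k+R]$. Put $\Omega_j=\{-R,\dots,2^j+R\}$ and $N_j=|\Omega_j|\sim2^j$.

We use two standard facts [11]. For $1\le u\le\infty$,
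$$\Big\|\sum_kx_k\psi_{j,k}\Big\|_u\lesssim2^{j(1/2-1/u)}\|x\|_u,\tag{2}$$
and likewise for $\phi$. For $0<s<\bar s$, with $\alpha_k=\langle h,\phi_{0,k}\rangle$ and $\beta_{j,k}=\langle h,\psi_{j,k}\rangle$,
$$\|h\|_{B^s_{r,q}}\sim\|(\alpha_k)\|_r+\big\|\big(2^{j(s+1/2-1/r)}\|\beta_j\|_r\big)_{j\ge0}\big\|_q.\tag{3}$$

Our standing assumptions are
$$1\le p<\infty,\qquad1\le r,q\le\infty,\qquad(1/r-1/p)_+<s<\bar s.\tag{4}$$
As in [7], the class $\mathcal F(M)$ consists of the densities $f$ that are absolutely continuous on $\mathbb R$, vanish outside $[0,1]$ and satisfy $\|f'\|_{B^s_{r,q}(\mathbb R)}\le M$. From now on $\alpha_k,\beta_{j,k}$ are the coefficients of $f'$, and
$$b=s+2-1/r>1,\qquad F(z)=\int_0^1x^zf(x)\,dx.$$

**Lemma 2.1.** *Uniformly over $\mathcal F(M)$, we have $\|f'\|_p\lesssim1$, and $F(-a)\le C_a$ for each $a<b$.*

*Proof.* The first claim follows from (2)–(4). Next, $f$ is bounded in $B^{s+1}_{r,q}\hookrightarrow B^{b-1}_{\infty,\infty}$. Its differences of a fixed order $l>b-1$ and step $-x$ are therefore $O(x^{b-1})$. Taken at $x$, such a difference equals $\pm f(x)$, because $f$ vanishes on $(-\infty,0]$. Hence $f(x)\lesssim x^{b-1}$. □

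### 2.2 Noise classes

Let $I=[\theta_-,\theta_+]\subset(0,\infty)$. A finite positive measure $\mu$ on $I$ defines a noise $Z\in(0,1]$ by
$$K_\mu(z):=EZ^z=\exp\Big(-\int\ln(1+z/\theta)\,\mu(d\theta)\Big),\qquad\Re z>-\min\operatorname{supp}\mu.$$
In other words, $-\ln Z$ is the generalized gamma convolution with Thorin measure $\mu$ [3]. We call $\nu_\mu=\mu(I)$ the *order* of the noise. The measure $\sum_i\delta_{\theta_i}$ gives $\prod_iU_i^{1/\theta_i}$, and $\nu\delta_1$ gives the noise of [7].

A *noise class* is a nonempty set $\mathcal U$ of such measures with $1\le\nu_\mu\le\bar\nu$. We put $\mathcal U(\nu)=\{\mu\in\mathcal U:\nu_\mu\le\nu\}$. We call $\mathcal U$ *thin* if $\tau_m^{1/m}\to0$, where
$$\tau_m=\sup_{\mu\in\mathcal U}\ \min_{x_1,\dots,x_m\in I}\int\prod_{i=1}^m|\theta-x_i|\,\mu(d\theta).$$
For instance, measures with a bounded number of atoms, placed anywhere in $I$, form a thin class.

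For a nonempty compact $\Theta\subset(0,\infty)$, let $\mathcal U_\Theta$ be the class of all positive measures on $\Theta$ with order in $[1,\bar\nu]$. In this case we take $\theta_-=\min\Theta$ and $\theta_+=\max\Theta$. We need two facts on the logarithmic capacity $\operatorname{cap}\Theta$ [16, Sects. 4.4 and 5.5].

**(P1)** There are monic polynomials $P_m$ of degree $m$ with zeros in $\Theta$ such that $(\max_\Theta|P_m|)^{1/m}\to\operatorname{cap}\Theta$. Hence $\mathcal U_\Theta$ is thin if $\operatorname{cap}\Theta=0$.

**(P2)** If $\operatorname{cap}\Theta>0$, the Green function $g_\Theta$ of the complement, with pole at infinity, tends to zero at some point of $\Theta$. Every polynomial $P$ of degree at most $l$ satisfies $|P(\zeta)|\le e^{lg_\Theta(\zeta)}\max_\Theta|P|$ for $\zeta\notin\Theta$ (Bernstein–Walsh).

### 2.3 Estimators

We identify a finite signed measure $B$ on $(0,1]$ with its transform $B(z)=\int y^zB(dy)$, so that products correspond to multiplicative convolutions. Put
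$$B[h](x)=\int h(xy)B(dy),\qquad\|B\|_{(w)}=\int y^{-w}|B|(dy)\quad(w\ge0).$$
These norms are submultiplicative. For $v,\lambda>0$, the function $(1+z/\lambda)^{-v}$ is the law of $e^{-\Gamma}$, where $\Gamma$ is gamma distributed with shape $v$ and rate $\lambda$.

Set $\Phi g(z)=\int_0^\infty(1-e^{-zt})g(t)\,dt/t$. Then
$$\Phi(e^{-\theta t})=\ln(1+z/\theta),\qquad\|\Phi g\|_{(w)}\le2\int_0^\infty e^{wt}|g(t)|\frac{dt}t.\tag{5}$$
With $\mathsf Dh(x)=xh'(x)$, integrating the $y$-derivative of $y^\lambda h(xy)$ gives
$$(1+z/\lambda)^{-1}\big[(1+\mathsf D/\lambda)h\big]=h,\qquad h\in C^1[0,1].\tag{6}$$

**Lemma 2.2.** *Let $\mu\in\mathcal U$ and $\lambda\ge\theta_-$. With constants depending only on $\theta_\pm$ and $\bar\nu$:*

(i) *$\ln S$ has a bounded density;*

(ii) *$B_{\mu,\lambda}=(1+z/\lambda)^{-N}/K_\mu$ is a signed measure with $\|B_{\mu,\lambda}\|_{(0)}\lesssim\lambda^{\nu_\mu}$;*

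(iii) *for $h\in C^{2N}[0,1]$, the function $A_\mu h=B_{\mu,\lambda}[(1+\mathsf D/\lambda)^Nh]$ does not depend on $\lambda$, and $K_\mu[A_\mu h]=h$.*

*Proof.* Write $v=\nu_\mu$. By (5), $K_\mu=(1+z/\theta_-)^{-v}e^{-J}$, where $J=\Phi g$ and $g(t)=\int(e^{-\theta t}-e^{-\theta_-t})\mu(d\theta)$. Since $|g(t)|\le\bar\nu\theta_+te^{-\theta_-t}$, we have $\|J\|_{(0)}\lesssim1$. As $v\ge1$, the law of $-\ln Z$ is an exponential density convolved with a measure of bounded variation. This gives (i).

For (ii), write
$$B_{\mu,\lambda}=e^J(\lambda/\theta_-)^v(1+z/\lambda)^{v-N}\Big(1-\frac{1-\theta_-/\lambda}{1+z/\lambda}\Big)^v.$$
By the binomial series, the last factor has norm at most $\sum_l|\binom vl|\le2^N$.

Finally, $B_{\mu,\lambda}(1+z/\lambda')^{-N}$ is symmetric in $\lambda,\lambda'$. Together with (6), this proves (iii). □

For $\mu=\nu\delta_1$ with integer $\nu$, $A_\mu=(1+\mathsf D)^\nu$ is the operator used in [7, 8].

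Now let $\mathcal U$ be thin. Choose integers $H=H_n\to\infty$ with $H\le L$, growing so slowly that
$$\tau_m\le e^{-Hm}\quad\text{for all }m\ge\sqrt L.\tag{7}$$

**Step 1: the noise.** Put $n_1=\lfloor n/2\rfloor$, $c=\theta_-/2$, $\epsilon_n=n^{-1/2}L^{\bar\nu+2}$, and
$$\widehat G(z)=\frac1{n_1}\sum_{i\le n_1}S_i^z\mathbf 1\{S_i\ge n^{-1/\theta_-}\},\qquad\|D\|_*=\int_{\mathbb R}|D(-c+it)|\frac{e^{-t^2/2}}{\sqrt{2\pi}}\,dt.$$
Find the largest $a\in\{1/H,2/H,\dots,H\}$ for which some probability measure $P$ on $(0,1]$ and some $\mu'\in\mathcal U$ satisfy
$$P(-a)<H,\qquad\|\widehat G-PK_{\mu'}\|_*<\epsilon_n.\tag{8}$$
Let $(\widehat P,\widehat\mu)$ be such a pair, and put $\widehat\nu=\nu_{\widehat\mu}$. If there is none, use a fixed pair. The rule explains the data by a signal with as many negative moments as possible.

For measurability, take the first suitable pair in a fixed countable list. In this list, $P$ has finitely many rational atoms with rational weights, and $\mu'$ runs over a weakly dense subset of $\mathcal U$. Any solution of (8) can be approximated by a solution in the list: round the points of $(0,1]$ upwards, perturb the weights, and use dominated convergence.

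**Step 2: the coefficients.** Let $2^{j_1}\le n/L<2^{j_1+1}$. For $0\le j\le j_1$ and $k\in\Omega_j$, set
$$w_{j,k}=-A_{\widehat\mu}(\psi_{j,k}'),\qquad\widehat\beta_{j,k}=\frac1{n-n_1}\sum_{i>n_1}w_{j,k}(S_i).$$
Define $\widehat\alpha_k$ in the same way from $\phi_{0,k}$.

For a vector $x$, let $x_{(1)}\ge x_{(2)}\ge\cdots$ be its ordered absolute values. Put
$$d_j=2^{j(\widehat\nu+1)}n^{-1/2},\qquad t_{j,i}=\Upsilon d_j\sqrt{\ln(eN_j/i)},$$
with the constant $\Upsilon\ge2$ of Lemma 4.3. Let $\hat\imath$ be the largest $i$ with $(\widehat\beta_j)_{(i)}\ge4t_{j,i}$, or $0$ if there is none. The vector $\widetilde\beta_j$ keeps the $\hat\imath$ entries of $\widehat\beta_j$ of largest modulus and sets the others to zero. The estimator is
$$\widehat{f'}=\sum_{k\in\Omega_0}\widehat\alpha_k\phi_{0,k}+\sum_{j=0}^{j_1}\sum_{k\in\Omega_j}\widetilde\beta_{j,k}\psi_{j,k}.\tag{9}$$

Rank-dependent thresholds of this kind come from [1]; see [13] for inverse problems. The estimator uses $\mathcal U$, $p$ and the wavelet, but not $\mu,\nu_\mu,s,r,q$ or $M$. We make no claim about its computational cost.

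## 3 Results

Assume (4) and fix a real $\nu\in[1,\bar\nu]$. Let $\alpha$ be as in (1), and put
$$\kappa=\nu+\frac32,\qquad\omega=\frac{s+\kappa}p-\frac\kappa r,\qquad\rho=\frac{b-\theta_+}{2b-\theta_-},$$
$$\Psi_n=\begin{cases}n^{-\alpha p},&\omega>0,\\ (L/n)^{\alpha p}L^{(1-r/q)_+},&\omega=0,\\ (L/n)^{\alpha p},&\omega<0.\end{cases}$$
The minimum in (1) is attained by its first term exactly when $\omega\ge0$. For a set $\mathcal V$ of noises, the minimax risk is
$$\mathcal R_n(\mathcal V,M)=\inf_{\widehat g}\ \sup_{\mu\in\mathcal V}\ \sup_{f\in\mathcal F(M)}E\|\widehat g-f'\|_p^p.$$

We begin with the upper bound.

**Theorem 3.1.** *Let $\mathcal U$ be thin and $\theta_+<b$. For all $M,\varepsilon>0$, the estimator (9) satisfies*
$$\sup_{\mu\in\mathcal U(\nu)}\ \sup_{f\in\mathcal F(M)}E\|\widehat{f'}-f'\|_p^p\lesssim\Psi_n+n^{-\rho p+\varepsilon}.$$
*If $\rho>\alpha$, the bound is $\Psi_n$. This is always the case when $\theta_+\le1$.*

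*Remark 1.* The class $\{\nu\delta_1\}$ is thin, and $\Psi_n$ is always of smaller order than (1). So Theorem 3.1 sharpens [7, Theorem 3.2], and it relaxes $s>1/r$ to $s>(1/r-1/p)_+$. It also needs no bound on the density of $S$. This matters because in the model of [7] that density is
$$\frac1{(\nu-1)!}\int_x^1\ln^{\nu-1}(y/x)f(y)\frac{dy}y,$$
which tends to infinity as $x\downarrow0$ for every $f$ when $\nu\ge2$.

For the lower bounds, fix a density $f_*\in C^\infty(\mathbb R)$ that is positive exactly on $(1/4,1)$, and put $M_0=2\|f_*'\|_{B^s_{r,q}}$.

**Theorem 3.2.** *Let $M\ge M_0$.*

(i) *For every fixed $\mu$ of order $\nu$, $\mathcal R_n(\{\mu\},M)\gtrsim\Psi_n$.*

(ii) *Let $\Theta\subset(0,\infty)$ be compact and $\nu>1$. If $\theta_+<b$, then $\mathcal R_n(\mathcal U_\Theta(\nu),M)\gtrsim n^{-\rho p}$. If $\theta_+>b$, this risk stays bounded away from zero.*

*Remark 2.* The form of $\Psi_n$ is familiar from Gaussian models with a known operator [9, 13]. The lower bound in [7] has the second exponent of (1) and no logarithm.

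*Remark 3.* If $\operatorname{cap}\Theta=0$, $\theta_+<b$, $\nu>1$ and $M\ge M_0$, the two theorems give
$$\mathcal R_n(\mathcal U_\Theta(\nu),M)=n^{-p\min\{\alpha,\rho\}+o(1)}.$$
When $\rho\le\alpha$, we determine only the exponent.

Positive capacity leads to a different behaviour.

**Theorem 3.3.** *Let $\Theta\subset(0,\infty)$ be compact with $\operatorname{cap}\Theta>0$. For every $\varepsilon>0$ there is $M_\varepsilon$ such that*
$$\mathcal R_n(\mathcal U_\Theta(\nu),M)\gtrsim n^{-\varepsilon p}\qquad\text{for }M\ge M_\varepsilon.$$
*This holds even if the order of the noise is known to equal $\nu$.*

Combining (P1) with Theorems 3.1, 3.2(i) and 3.3 gives the criterion.

**Corollary 3.4.** *For a nonempty compact $\Theta\subset(0,1]$, the following are equivalent:*

(a) *$\operatorname{cap}\Theta=0$;*

(b) *$\mathcal R_n(\mathcal U_\Theta(\nu),M)\sim\Psi_n$ for every $M\ge M_0$;*

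(c) *there is $\gamma>0$ such that $\mathcal R_n(\mathcal U_\Theta(\nu),M)=O(n^{-\gamma})$ for every $M\ge M_0$.*

*In that case (9) attains $\Psi_n$, which is also the minimax rate for each known $\mu\in\mathcal U_\Theta$ of order $\nu$.*

## 4 Some lemmas

In this section the hypotheses of Theorem 3.1 hold. Put $T=L/(2b-\theta_-)$, so that
$$e^{-bT}=n^{-1/2}e^{-cT}=n^{-\rho}e^{-\theta_+T}.\tag{10}$$
We use Bernstein's inequality [11]: the mean of $l$ i.i.d. centred variables distributed as $X$ exceeds $x$ in modulus with probability at most
$$2\exp\Big(-\frac{lx^2}{2(EX^2+\|X\|_\infty x/3)}\Big).$$

**Lemma 4.1.** *The event $\mathcal E=\{\|\widehat G-FK_\mu\|_*<\epsilon_n\}$ satisfies $\Pr(\mathcal E^c)\lesssim e^{-c_0L^2}$ for some $c_0>0$.*

*Proof.* Lemma 2.1 and the formula for $K_\mu$ give $ES^{-\theta_-+1/L}\lesssim L^{\bar\nu}$. Let $\Re z=-c$.

On $\{S\ge n^{-1/\theta_-}\}$ we have $|S^z|\le\sqrt n$ and $|S^z|^2\lesssim S^{-\theta_-+1/L}$. On the complement, $|S^z|\lesssim n^{-1/2}S^{-\theta_-+1/L}$. So $\widehat G(z)$ has bias $O(n^{-1/2}L^{\bar\nu})$, and its summands have variance $O(L^{\bar\nu})$.

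Bernstein's inequality for the real and imaginary parts now gives
$$E\exp\big(c_0\sqrt nL^{-\bar\nu}|\widehat G(z)-F(z)K_\mu(z)|\big)\lesssim1$$
uniformly on the line. By Jensen's inequality the same bound holds with $\|\cdot\|_*$ in place of the modulus. Markov's inequality finishes the proof. □

The next lemma is the main step. A Wronskian makes the problem linear in $\widehat\mu-\mu$, and thinness lets us divide by the transforms of the signals at cost $n^{o(1)}$. Newton interpolation is used in a related way to compare finitely supported measures in [19].

**Lemma 4.2.** *Let $\Delta=\widehat\mu-\mu$ and $\ell(t)=\int e^{-\theta t}\Delta(d\theta)$. On $\mathcal E$,*
$$|\ell(t)|+|\ell'(t)|\lessapprox n^{-\rho}e^{-\theta_+t}\quad(0\le t\le T),\qquad\int_T^\infty|\ell(t)|\,dt\lessapprox e^{-bT}.$$
*In particular, $|\widehat\nu-\nu_\mu|=|\ell(0)|\lessapprox n^{-\rho}$.*

*Proof.* Write $F_0=F$, $F_1=\widehat P$ and $D=F_0K_\mu-F_1K_{\widehat\mu}$. Fix $\theta_+<a<a'<a''<b$. For large $n$, Lemma 2.1 shows that the true pair satisfies (8) at a grid point in $[a',a'']$. Hence $\|D\|_*\le2\epsilon_n$ and $F_i(-a')\le H$ for $i=0,1$.

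It follows that $|F_i|+|F_i'|\lesssim H$ on $\Re z\ge-a$. Also $F_i(-\theta)\ge1$ for $\theta\in I$. Therefore $|F_i(-\theta)|\ge1/2$ on
$$I'=\{\theta\in\mathbb C:\operatorname{dist}(\theta,I)\le H^{-2}\}.$$
We claim that, uniformly over entire functions $\varphi$,
$$\Big|\int\varphi(\theta)e^{-T\theta}\Delta(d\theta)\Big|\lessapprox e^{-bT}\max_{I'}|\varphi|.\tag{11}$$
Normalize $\max_{I'}|\varphi|=1$.

*Interpolation.* Let $m=\lceil L/\sqrt H\rceil$. Then $m\ge\sqrt L$, and $(CH)^m=n^{o(1)}$ for every constant $C>0$. Take $m$ minimizing nodes for $\mu$ and $m$ for $\widehat\mu$ in the definition of $\tau_m$. By (7), these nodes $x_1,\dots,x_{2m}\in I$ satisfy
$$\int\prod_{i=1}^{2m}|\theta-x_i|\,|\Delta|(d\theta)\le2\theta_+^me^{-Hm}\le2\theta_+^mn^{-\sqrt H}.$$

Let $Q$ be the Hermite interpolant at these nodes of
$$g(\theta)=\frac{\varphi(\theta)e^{-m\theta^2}}{F_0(-\theta)F_1(-\theta)}.$$
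Since $|g|\le4$ on $I'$, Cauchy's estimate gives $|g^{(l)}|/l!\le4H^{2l}$ on $I$. The same bound holds for divided differences of order $l$ with nodes in $I$. Newton's formula and its remainder yield
$$|Q(\theta)|\le\big(CH^2(1+|\theta|)\big)^{2m}\quad(\theta\in\mathbb C),\qquad\int|g-Q|\,d|\Delta|\lessapprox n^{-\sqrt H}.\tag{12}$$

Put $h(z)=Q(-z)e^{mz^2+Tz}$. We have $(1+|t|)^{2m}e^{-mt^2/2}\le C^m$. With Cauchy's estimate for the derivative of $Q(-z)e^{mz^2}$, this gives
$$|h(z)|+|h'(z)|\lessapprox e^{T\Re z-(\Im z)^2},\qquad-b\le\Re z\le0.\tag{13}$$

*The Wronskian.* Let $G_1=F_1K_{\widehat\mu}$. Since $K_\mu'/K_\mu=-\int(z+\theta)^{-1}\mu(d\theta)$, differentiation gives, for $\Re z>-\theta_-$,
$$W(z):=F_0'F_1-F_0F_1'+F_0F_1\int\frac{\Delta(d\theta)}{z+\theta}=\frac{D'G_1-DG_1'}{K_\mu K_{\widehat\mu}}.\tag{14}$$
The first expression is analytic on $\{\Re z>-a'\}\setminus(-I)$. By Fubini's theorem and the residue theorem,
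$$\int(F_0F_1h)(-\theta)\,\Delta(d\theta)=\frac1{2\pi i}\Big(\int_{\Re z=-c}-\int_{\Re z=-a}\Big)W(z)h(z)\,dz.\tag{15}$$

On $\Re z=-a$ we have $|W|\lesssim H^2$, so that integral is $\lessapprox e^{-aT}$.

On $\Re z=-c$, use the last expression in (14) and integrate the term with $D'$ by parts. The functions $F_1/K_\mu$, $(F_1/K_\mu)'$ and $G_1'/(K_\mu K_{\widehat\mu})$ are $O(H(1+|z|)^{\bar\nu})$ on this line. By (13) and (10), the integral is $\lessapprox e^{-cT}\|D\|_*\lessapprox e^{-bT}$.

By (12), the left side of (15) differs from the integral in (11) by $\lessapprox n^{-\sqrt H}$. Since $a<b$ is arbitrary, (11) follows.

Finally, apply (11) to $\varphi=e^{(T-t)\theta}$ and $\varphi=\theta e^{(T-t)\theta}$. For $0\le t\le T$, their maxima on $I'$ are $\lessapprox e^{(T-t)\theta_+}$. For $t>T$, they are $\lesssim e^{-(t-T)\theta_-/2}$. Now use (10). □

Next, let $\xi_{j,k}=\widehat\beta_{j,k}-E(\widehat\beta_{j,k}\mid\widehat\mu)$.

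**Lemma 4.3.** *There is $\Upsilon\ge2$, depending only on $p,\theta_\pm,\bar\nu$ and the wavelet, with the following property. Conditionally on $S_1,\dots,S_{n_1}$, for every $j\le j_1$, we have $E|\xi_{j,k}|^{2p}\lesssim d_j^{2p}$, and the event*
$$\mathcal E_j=\{(\xi_j)_{(i)}\le t_{j,i}/2\text{ for all }i\}$$
*satisfies $\Pr(\mathcal E_j^c)\lesssim2^{-2p(\bar\nu+2)j}$. The moment bound also holds for the scaling coefficients, with $j=0$.*

*Proof.* On $I_{j,k}$ we have $2^j|x|\le|k|+R$. Hence, for $\lambda\ge1+|k|$,
$$|(1+\mathsf D/\lambda)^N\psi_{j,k}'|\lesssim2^{3j/2}\mathbf 1_{I_{j,k}}.\tag{16}$$
Use Lemma 2.2 with $\lambda_j=2^j+R+1+2\theta_+$. Since the intervals $I_{j,k}$ have bounded overlap,
$$\sup_{0<x\le1}\sum_k|w_{j,k}(x)|\lesssim2^{j(\widehat\nu+3/2)}.\tag{17}$$
Lemma 2.2(i) gives $\sup_y\Pr(Sy\in I_{j,k})\lesssim(1+|k|)^{-1}$. Taking now $\lambda=1+|k|+\theta_-$ and using $\widehat\nu\ge1$, we get
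$$E|w_{j,k}(S)|\lesssim2^{3j/2}(1+|k|)^{\widehat\nu-1}\lesssim2^{j(\widehat\nu+1/2)}.$$

Thus a signed sum of $i$ distinct variables $w_{j,k}(S)$ is bounded as in (17) and has second moment $\lesssim i2^{2j(\widehat\nu+1)}$. For the corresponding sum of the $\xi_{j,k}$, Bernstein's inequality gives
$$\Pr\Big(\Big|\sum\pm\xi_{j,k}\Big|>iud_j\Big)\le2\exp\Big(-\frac{c_1iu^2}{1+u\sqrt{2^j/n}}\Big).$$
The case $i=1$ proves the moment bound, and the same argument applies to $\phi_{0,k}$.

For $u=\frac\Upsilon2\sqrt{\ln(eN_j/i)}$, the right side is at most $2\exp(-c_2\Upsilon i\ln(eN_j/i))$, because $2^j\le n/L$. There are at most $\exp(2i\ln(eN_j/i))$ choices of indices and signs, and $i\ln(eN_j/i)\ge\ln(eN_j)$. For large $\Upsilon$, therefore, $\Pr(\mathcal E_j^c)\le2N_j(eN_j)^{2-c_2\Upsilon}$, which suffices. □

Using $\widehat\mu$ in place of $\mu$ creates a bias. One part of it is small in $L^p$, and the other lies below the noise level.

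**Lemma 4.4.** *On $\mathcal E$, for $j\le j_1$, we have $E(\widehat\beta_j\mid\widehat\mu)-\beta_j=\gamma_j'+\gamma_j''$, where*
$$2^{j(1/2-1/p)}\|\gamma_j'\|_p\lessapprox n^{-\rho}+e^{-T(s-1/r+1/p)},\qquad\|\gamma_j''\|_\infty\le d_j.$$
*The same holds for the scaling coefficients, with $j=0$.*

*Proof.* Let $\lambda=\lambda_j$ and $u_{j,k}=-(1+\mathsf D/\lambda)^N\psi_{j,k}'$. By (6) and $\beta_{j,k}=-\int f\psi_{j,k}'$, the bias vector is $\int X(y)B(dy)$, where
$$X_k(y)=\int_0^1f(x)u_{j,k}(xy)\,dx,\qquad B=(K_\mu/K_{\widehat\mu}-1)(1+z/\lambda)^{-N}.$$

*The measure $B$.* Put $\eta=\ell(0)$ and $g(t)=\ell(t)-\eta e^{-\lambda t}$. By (5),
$$K_\mu/K_{\widehat\mu}=(1+z/\lambda)^\eta e^{J_1+J_2},\qquad J_1=\Phi(g\mathbf 1_{(0,T]}),\quad J_2=\Phi(g\mathbf 1_{(T,\infty)}).$$
Lemma 4.2 gives $|g(t)|\lessapprox n^{-\rho}\min\{1,\lambda t\}e^{-\theta_+t}$ on $(0,T]$. With (10), it also gives $\int_T^\infty|g|\lessapprox e^{-bT}$. Since $\ln\lambda\lesssim L$, we obtain $\|J_1\|_{(\theta_+)}\lessapprox n^{-\rho}$ and $\|J_2\|_{(0)}\lessapprox e^{-bT}$.

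Moreover, $\lambda\ge2\theta_+$ and $|\eta|\le1/2$, so
$$\big\|(1+z/\lambda)^{\eta-N}-(1+z/\lambda)^{-N}\big\|_{(\theta_+)}\le\int_0^\infty e^{-u/2}\Big|\frac{u^{N-\eta-1}}{\Gamma(N-\eta)}-\frac{u^{N-1}}{\Gamma(N)}\Big|du\lesssim|\eta|.$$
Set $B_2=(1+z/\lambda)^{\eta-N}e^{J_1}(e^{J_2}-1)$ and $B_1=B-B_2$. Then
$$\|B_1\|_{(\theta_+)}\lessapprox n^{-\rho},\qquad\|B_2\|_{(0)}\lessapprox e^{-bT}.\tag{18}$$

*The vector $X$.* By (16), $\|X(y)\|_1\lesssim2^{3j/2}$. Also $u_{j,k}=-v_{j,k}'$, where $v_{j,k}=(1+(\mathsf D-1)/\lambda)^N\psi_{j,k}$ satisfies $|v_{j,k}|\lesssim2^{j/2}\mathbf 1_{I_{j,k}}$. Integration by parts gives
$$X_k(y)=y^{-2}\int f'(x/y)v_{j,k}(x)\,dx.$$
By Hölder's inequality and Lemma 2.1, $2^{j(1/2-1/p)}\|X(y)\|_p\lesssim y^{-2+1/p}$. The two bounds combine to
$$2^{j(1/2-1/p)}\|X(y)\|_p\lesssim\min\{y^{-1},2^j\}^{2-1/p}\le y^{-\theta_+}2^{j(2-1/p-\theta_+)_+}.$$
With (18), this yields
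$$2^{j(1/2-1/p)}\Big\|\int X\,dB_1\Big\|_p\lessapprox n^{-\rho}2^{j(2-1/p-\theta_+)_+},\qquad\Big\|\int X\,dB_2\Big\|_\infty\lessapprox2^{3j/2}e^{-bT}.$$

If $\theta_+\ge2-1/p$ or $2^j\le e^T$, take $\gamma_j'=\int X\,dB_1$. It has the required bound by (10). Otherwise take $\gamma_j'=0$, and note that then
$$\Big\|\int X\,dB_1\Big\|_\infty\lessapprox n^{-\rho}2^{j(3/2-\theta_+)}\le2^{3j/2}e^{-bT}.$$
In both cases $\|\gamma_j''\|_\infty\lessapprox2^{3j/2}n^{-1/2}e^{-cT}$. Since $e^{-cT}$ is a negative power of $n$ and $\widehat\nu\ge1$, we get $\|\gamma_j''\|_\infty\le d_j$ for large $n$. No vanishing moment was used, so the proof also covers $\phi_{0,k}$. □

The last lemma is deterministic.

**Lemma 4.5.** *Let $y=\beta+\gamma+\xi\in\mathbb R^d$ and $t_i=t\sqrt{\ln(ed/i)}$ with $t>0$. Let $\widetilde y$ be obtained from $y$ by the rule of Step 2. Then*
$$|\widetilde y_k-\beta_k|\le4t_1+|\gamma_k|+|\xi_k|.$$
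*If $\xi_{(i)}\le t_i$ for all $i$, then $\widetilde y-\beta=e'+e''$, where*
$$\|e''\|_p\lesssim\|\gamma\|_p,\qquad\|e'\|_\infty\le20t_1,\qquad\|e'\|_u^u\le C_u\sum_i\min\{\beta_{(i)},t_i\}^u\quad(1\le u<\infty).$$

*Proof.* The $i$th largest discarded $|y_k|$ is $y_{(\hat\imath+i)}\le4t_i$. This gives the first claim. For the second, we use $t_{\lceil i/3\rceil}\le2t_i$ and $\sum_{l\le i}t_l^u\le C_uit_i^u$.

On discarded coordinates the error is $-\beta_k$. Assign it to $e''$ if $|\beta_k|\le2|\gamma_k|$, and to $e'$ otherwise. In the latter case $|\beta_k|\le2(|y_k|+|\xi_k|)$. So the $i$th largest of these errors is at most $10t_{\lceil i/2\rceil}\le20t_i$, and also at most $\beta_{(i)}$.

On retained coordinates the error is $\gamma_k+\xi_k$. Assign $\gamma_k$ to $e''$. The retained part of $\xi$ is bounded by $t_1$, and the sum of its $u$th absolute powers is at most $C_u\hat\imath\,t_{\hat\imath}^u$. With $l=\lceil\hat\imath/3\rceil$,
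$$4t_{\hat\imath}\le y_{(\hat\imath)}\le\beta_{(l)}+\gamma_{(l)}+2t_{\hat\imath}.$$
If $\beta_{(l)}\ge t_{\hat\imath}$, then $\hat\imath\,t_{\hat\imath}^u\le3\sum_{i\le l}\min\{\beta_{(i)},t_i\}^u$, and we assign this part to $e'$. Otherwise $\gamma_{(l)}\ge t_{\hat\imath}$, so $\hat\imath\,t_{\hat\imath}^p\le3\|\gamma\|_p^p$, and we assign it to $e''$. □

## 5 Proofs of results

### 5.1 Proof of the upper bound

*Proof of Theorem 3.1.* If $\theta_+\le1$, then $b\ge s+1$ gives
$$\rho>\frac{b-1}{2b}\ge\frac s{2s+2}>\alpha.$$
So only the risk bound needs proof.

By (17), $\|\widehat{f'}\|_p\le n^C$ always, and Lemma 4.1 makes $\mathcal E^c$ negligible. We condition on a first subsample in $\mathcal E$. Then $d_j\lesssim2^{j(\nu+1)}n^{-1/2}$ for $j\le j_1$, by Lemma 4.2.

Apply Lemma 4.5 at level $j$, with $\gamma=\gamma_j'$ and $\xi=\xi_j+\gamma_j''$. Its hypothesis holds on $\mathcal E_j$, since $d_j\le t_{j,i}/2$. Put
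$$g_j=\mathbf 1_{\mathcal E_j}\sum_ke_{j,k}'\psi_{j,k}.$$
We first bound all other parts of the error in the norm $(E\|\cdot\|_p^p)^{1/p}$.

- Levels $j>j_1$ contribute $\lesssim(L/n)^{s'}$, where $s'=s-(1/r-1/p)_+>\alpha$.
- The scaling coefficients, and the terms controlled by $\gamma_j'$ on $\mathcal E_j$ or $\mathcal E_j^c$, contribute $\lessapprox n^{-1/2}+n^{-\rho}+n^{-(s-1/r+1/p)/(2b-\theta_-)}$. The last exponent exceeds $\alpha$, because $2b-\theta_-<2(s-1/r)+2\nu+3$.
- By Lemma 4.3 and the Cauchy–Schwarz inequality, the remaining errors on the events $\mathcal E_j^c$ contribute $\lesssim\sum_j2^{j/2}t_{j,1}2^{-j(\bar\nu+2)}\lesssim n^{-1/2}$.

It remains to show $\|\sum_jg_j\|_p^p\lesssim\Psi_n$. If $r>p$, Hölder's inequality in $k$ lets us replace $r$ by $p$ in this step without changing $\Psi_n$. So assume $r\le p$.

*Case $\omega>0$.* By (3), $(\beta_j)_{(i)}\lesssim2^{-j(s+1/2)}(N_j/i)^{1/r}$. For any $u\in[0,r)$, Lemma 4.5 and (2) give
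$$\|g_j\|_p^p\lesssim\int_0^1\min\Big\{2^{-js}x^{-1/r},\ n^{-1/2}2^{j\kappa}\sqrt{\ln(e/x)}\Big\}^pdx\lesssim2^{-jsu}\big(n^{-1/2}2^{j\kappa}\big)^{p-u}.$$
Take $u=0$ when $2^j\le n^{1/(2s+2\kappa)}$. For the other levels take $u<r$ with $su>\kappa(p-u)$, which is possible because $\omega>0$. The two resulting series are geometric, and $\sum_j\|g_j\|_p\lesssim n^{-\alpha}$.

*Case $\omega\le0$.* Here $r<p$. We use a Temlyakov-type summation argument (compare [14]). Put $h_n=\sqrt{L/n}$. Lemma 4.5 gives
$$\|g_j\|_\infty\le Y_j:=Ch_n2^{j\kappa},\qquad\|g_j\|_r\le2^{-js}z_j,\qquad\|(z_j)\|_q\lesssim1.$$
At a fixed point $x$, define $V\ge0$ by $V^p=\sum_{j\le J}Y_j^{p-r}|g_j(x)|^r$. Then $|g_j(x)|\le\min\{Y_j,V^{p/r}Y_j^{1-p/r}\}$ for $j\le J$. Splitting the sum at $Y_j=V$ gives $\sum_{j\le J}|g_j(x)|\lesssim V$. After integration,
$$\Big\|\sum_{j\le J}g_j\Big\|_p^p\lesssim h_n^{p-r}\sum_{j\le J}2^{-jpr\omega}z_j^r.\tag{19}$$

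If $\omega=0$, take $J=j_1$. Since $p-r=2\alpha p$, Hölder's inequality bounds (19) by $C\Psi_n$.

If $\omega<0$, take $2^J\sim h_n^{-1/(s+\kappa-1/r)}$. Then (19) is $\lesssim2^{-Js'p}\sim\Psi_n$. For $j>J$, Lemma 4.5 gives $\|g_j\|_p\lesssim2^{j(1/2-1/p)}\|\beta_j\|_p\lesssim2^{-js'}$, and these terms sum to $O(2^{-Js'})$. □

### 5.2 Proofs of the lower bounds

We use two standard tools [17, Chap. 2].

- *Two-point bound.* Suppose two targets are at distance $\gtrsim\eta$, and the two sample laws have bounded Kullback–Leibler divergence, or total variation distance at most $1/2$. Then the minimax risk is $\gtrsim\eta^p$.
- *Fano's lemma.* For $Q\ge4$ laws with pairwise divergences at most $\frac14\ln Q$, every test has average error probability at least $1/4$.

We also use Plancherel's identity in the form
$$\int_0^1|g(x)|^2x^{1-2a}dx=\frac1{2\pi}\int_{\mathbb R}\Big|\int_0^1x^{-a+it}g(x)\,dx\Big|^2dt,\tag{20}$$
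and, for $f_0,f_1\in\mathcal F(M)$, the elementary bound
$$\|f_1'-f_0'\|_p\ge\|f_1-f_0\|_\infty\ge\Big|\int x(f_1-f_0)\,dx\Big|.\tag{21}$$

*Proof of Theorem 3.2(i).* Let $\theta_*=\min\operatorname{supp}\mu$. Choose $a\in(\theta_*/2,\theta_*)$ with $a\ne1$, and choose $\theta'\in(\theta_*,2a)$. Put $v=\mu([\theta_*,\theta'])>0$.

By (5), the Lévy density of $-\ln Z$ is at least $ve^{-\theta't}/t$. Hence $-\ln Z$ is a gamma variable of shape $v$ and rate $\theta'$ plus an independent nonnegative infinitely divisible variable without drift. The latter charges every neighbourhood of zero. So the density of $Z$ is $\gtrsim x^{2a-1}$ on $(0,2/3]$.

Consider two densities in $\mathcal F(M)$ that equal $f_*$ outside $[1/3,1/2]$, and let $h$ be their difference. Their common mass on $[3/4,1]$ makes both densities of $S$ at least a constant times $x^{2a-1}$ on $(0,1/2]$. These densities of $S$ agree on $(1/2,1]$. Also $|K_\mu(-a+it)|\lesssim(1+|t|)^{-\nu}$. By (20) and integration by parts, the $\chi^2$-divergence for one observation satisfies
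$$\chi^2\lesssim\int\Big|\int x^{1-a+it}h'(x)\,dx\Big|^2\frac{dt}{(1+t^2)^{\nu+1}}\lesssim\|h'\|_{H^{-\nu-1}}^2.\tag{22}$$
The last step holds because, on a fixed compact support, smooth multipliers and the change of variable $x=e^u$ are bounded on Sobolev spaces. If $h'=\sum x_{j,k}\psi_{j,k}$, duality and (3) for $B^{\nu+1}_{2,2}$ bound (22) by $C\sum2^{-2j(\nu+1)}x_{j,k}^2$.

Let $\mathcal J$ be a finite set of levels, let $Q\ge4$ and $m_j\ge1$ be integers, and put $\eta=\sqrt{\ln Q/n}$. Suppose that
$$(2R+1)Q\sum_{j\in\mathcal J}m_j2^{-j}\le\frac16,\qquad\eta\,\big\|\big(2^{j(s+\kappa-1/r)}m_j^{1/r}\big)_{j\in\mathcal J}\big\|_q\lesssim1.\tag{23}$$
By the first condition, we can place $m_j$ groups of $Q$ wavelets of level $j$ in $[1/3,1/2]$, for each $j\in\mathcal J$, with no overlapping supports.

Select one wavelet from each group, and add its primitive, multiplied by $c_0\eta2^{j(\nu+1)}$, to $f_*$. These primitives have compact support and integral zero, since $\psi$ has two vanishing moments. By (3) and (23), the derivative of the perturbation has Besov norm $O(c_0)$, and so the perturbation is uniformly $O(c_0)$. For small $c_0$, all resulting functions belong to $\mathcal F(M)$.

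By (22), changing the selection in one group gives a sample divergence of at most $Cc_0^2\ln Q\le\frac14\ln Q$. Make the selections independent and uniform. Apply Fano's lemma in each group, conditionally on the others, and add the losses over the disjoint supports. This gives
$$\mathcal R_n(\{\mu\},M)\gtrsim\eta^p\sum_{j\in\mathcal J}m_j2^{j(\kappa p-1)}.\tag{24}$$

If $\omega>0$, take $Q=4$, one level with $2^j\sim n^{1/(2s+2\kappa)}$, and $m_j$ a small multiple of $2^j$. If $\omega<0$, or if $\omega=0$ and $q\le r$, take one level with $2^j\sim(n/L)^{1/(2(s+\kappa-1/r))}$, $m_j=1$, and $Q$ a small multiple of $2^j$. In both cases (23) holds and (24) gives $\Psi_n$.

Finally let $\omega=0$ and $q>r$, so that $(s+\kappa)r=\kappa p$. Fix
$$\frac1{2(s+\kappa)}<a_1<a_2<\frac1{2(s+\kappa-1/r)},$$
and take
$$\mathcal J=\{j:n^{a_1}\le2^j\le n^{a_2}\},\qquad Q=\lfloor n^{a_3}\rfloor,\qquad m_j=\lfloor\eta^{-r}L^{-r/q}2^{-j(\kappa p-1)}\rfloor.$$
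Uniformly on $\mathcal J$, we have $m_j\to\infty$ and $m_j2^{-j}\le n^{r/2-a_1r(s+\kappa)}$, a negative power of $n$. So (23) holds for small $a_3>0$. Since $|\mathcal J|\sim L$, (24) gives $\eta^{p-r}L^{1-r/q}\sim\Psi_n$. □

*Proof of Theorem 3.2(ii).* For $0<\eta\le\min\{1,\nu-1\}$, put $\mu_0=\delta_{\theta_-}$ and $\mu_1=\mu_0+\eta\delta_{\theta_+}$. Let $V\in(0,1)$ have density
$$\theta_+^\eta v^{\theta_+-1}(-\ln v)^{\eta-1}/\Gamma(\eta),$$
and put $\widetilde f(x)=E[V^{-1}f_*(x/V)]$. The pairs $(f_*,\mu_1)$ and $(\widetilde f,\mu_0)$ give the same law of $S$. For every $l\ge0$,
$$|(\widetilde f-f_*)^{(l)}(x)|\le C_l\,\eta\,x^{\theta_+-1-l},\qquad x>0.\tag{25}$$
For $x\le1/8$, this follows by differentiating the density of $V$ on $(0,1/2]$ and using $1/\Gamma(\eta)\lesssim\eta$. For $x\ge1/8$, it follows from the smoothness of $f_*$ and $E(1-V)\sim\eta$.

Split $\widetilde f-f_*$ by a smooth dyadic partition of unity. By (25) and dilation, the derivative of the piece at $x\sim2^{-i}$ has $B^s_{r,q}$-norm $\lesssim\eta2^{i(b-\theta_+)}$. If $\theta_+>b$, these bounds are summable. Then $\widetilde f\in\mathcal F(M)$ for a small fixed $\eta$, and $\widetilde f\ne f_*$. This proves the last assertion.

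Now let $\theta_+<b$. Put $x_0=n^{-1/(2b-\theta_-)}$ and $\eta=c_0x_0^{b-\theta_+}=c_0n^{-\rho}$. Take a smooth $\vartheta$ with values in $[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Set
$$h=\widetilde f\,(1-\vartheta(\cdot/x_0)),\qquad w=\int h\lesssim\eta x_0^{\theta_+},\qquad f_1=\frac{\widetilde f-h}{1-w}.$$
Only pieces with $2^i\lesssim1/x_0$ remain, and the cut-off preserves their bounds. Hence $f_1\in\mathcal F(M)$ for small $c_0$. Since $w=o(\eta)$ and $E(1-V)\sim\eta$, (21) gives $\|f_1'-f_*'\|_p\gtrsim\eta$.

Under $\mu_0$, a density $g$ is mapped to $\mathcal Kg(x)=\theta_-x^{\theta_--1}\int_x^1y^{-\theta_-}g(y)\,dy$. On $(0,2x_0]$,
$$\mathcal K\widetilde f(x)\gtrsim x^{\theta_--1},\qquad\mathcal Kh(x)\lesssim\eta\,x_0^{\theta_+-\theta_-}x^{\theta_--1}\ln(2x_0/x),$$
and $\mathcal Kh$ vanishes elsewhere. Therefore
$$\int\frac{(\mathcal Kf_1-\mathcal K\widetilde f)^2}{\mathcal K\widetilde f}\lesssim w^2+\eta^2x_0^{2\theta_+-\theta_-}\lesssim\frac1n.$$
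The two-point bound for $(f_*,\mu_1)$ and $(f_1,\mu_0)$ completes the proof. □

*Proof of Theorem 3.3.* We construct a small signed measure on $\Theta$ that imitates point masses at nearby complex points. The resulting change of noise hides the displacement of a complex zero of $F$. Constants may depend on $\varepsilon$.

*The noises.* Let $D_1\subset D_2$ be the closed discs centred at $\theta_+$ with radii $\theta_+-7\theta_-/8$ and $\theta_+-3\theta_-/4$. Let $\varrho<1$ be the ratio of these radii, and put $l=\lceil2L/\ln(1/\varrho)\rceil$.

By (P2), there are $\zeta=\theta_0+iy$, with $\theta_0\in\Theta$ and $y>0$, and a closed disc $D_0\subset D_1\setminus\mathbb R$ centred at $\zeta$, such that $g_\Theta\le\frac\varepsilon4\ln(1/\varrho)$ on $D_0$. These do not depend on $n$. Every polynomial $P$ of degree at most $l$ then satisfies
$$\max_{D_0}|P|\lesssim n^{\varepsilon/2}\max_\Theta|P|.$$

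Put $\eta=n^{-\varepsilon}$, $\zeta'=(1+\eta)\zeta$ and
$$\Lambda(P)=P(\zeta')+P(\bar\zeta')-P(\zeta)-P(\bar\zeta).$$
Cauchy's estimate gives $|\Lambda(P)|\lesssim n^{-\varepsilon/2}\max_\Theta|P|$, and $\Lambda$ is real on real polynomials. By the Hahn–Banach and Riesz theorems, there is a real signed measure $\Delta$ on $\Theta$ with
$$|\Delta|(\Theta)\lesssim n^{-\varepsilon/2},\qquad\int P\,d\Delta=\Lambda(P)\quad(\deg P\le l).$$
In particular $\Delta(\Theta)=0$. Define
$$\mu_0=\big(\nu-\Delta^+(\Theta)\big)\delta_{\theta_-}+\Delta^-,\qquad\mu_1=\mu_0+\Delta.$$
For large $n$, both are positive measures on $\Theta$ of order exactly $\nu$.

For $\Re z=-c=-\theta_-/2$, the function
$$\varphi_z(\theta)=\int_{\theta_+}^\theta\Big(\frac1{u+z}-\frac1u\Big)du$$
is analytic near $D_2$ and bounded on $D_2$, uniformly in $z$. Its Taylor polynomial of degree $l$ at $\theta_+$ approximates it on $D_1$ within $O(\varrho^l)=O(n^{-2})$. Hence $\int\varphi_z\,d\Delta=\Lambda(\varphi_z)+O(n^{-2})$.

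The function $\varphi_z$ is a logarithm of $(1+z/\theta)/(1+z/\theta_+)$, and $\Delta(\Theta)=0$. Exponentiating, we obtain, uniformly on $\Re z=-c$,
$$\frac{K_{\mu_0}(z)}{K_{\mu_1}(z)}=\Pi(z)\big(1+O(n^{-2})\big),\qquad\Pi(z)=\frac{(1+z/\zeta')(1+z/\bar\zeta')}{(1+z/\zeta)(1+z/\bar\zeta)}.\tag{26}$$

*The densities.* Partial fractions give
$$\Pi(z)=(1+\eta)^{-2}+\frac a{z+\zeta}+\frac{\bar a}{z+\bar\zeta},\qquad a=O(\eta).$$
Let $q_0$ be the probability density proportional to $e^{-\theta_0t}$ on $[0,2\pi/y]$. Then $\int e^{\zeta t}q_0(t)\,dt=0$. Consequently
$$q_1(t)=(1+\eta)^{-2}q_0(t)+2\Re\Big(ae^{-\zeta t}\int_0^te^{\zeta u}q_0(u)\,du\Big)$$
is supported in the same interval, where it equals $q_0(1+O(\eta))$. Its Laplace transform is $\Pi$ times that of $q_0$, and $\Pi(0)=1$. So $q_1$ is a probability density for large $n$.

For $i=0,1$, set
$$f_i(x)=\int e^tf_*(xe^t)q_i(t)\,dt.$$
These are smooth densities supported in $[0,1]$, and each of their derivatives is bounded uniformly in $n$. Hence both belong to $\mathcal F(M_\varepsilon)$ for some $M_\varepsilon$ independent of $n$. Their transforms satisfy $F_1=\Pi F_0$. Since $\Re(1/\zeta)>0$, we have $1-\Pi(1)\gtrsim\eta$. By (21),
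$$\|f_1'-f_0'\|_p\gtrsim n^{-\varepsilon}.$$

*The observed laws.* By (26), on $\Re z=-c$,
$$|F_1K_{\mu_1}-F_0K_{\mu_0}|\lesssim n^{-2}|F_0|.$$
The fixed function $F_0$ is square integrable on this line. By (20) and the Cauchy–Schwarz inequality, the two densities of $S$ are at $L^1$-distance $O(n^{-2})$. The sample laws under $(f_0,\mu_0)$ and $(f_1,\mu_1)$ are therefore at total variation distance $O(n^{-1})$. The two-point bound gives $\mathcal R_n(\mathcal U_\Theta(\nu),M)\gtrsim n^{-\varepsilon p}$ for $M\ge M_\varepsilon$. □
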